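# Completeness in Multivariate Density Deconvolution with Correlated Heteroscedastic Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider density deconvolution from a proxy $W=X+S(X)\epsilon$, where $S(X)$ is diagonal, its $\ell$th entry depends on $X_\ell$ alone, and $\epsilon$ is normal with correlation matrix $R$. Identification arguments for this model assume completeness: with $S$ and $R$ known, the law of one proxy must determine the density of $X$. We ask whether completeness depends on $R$. For monotone variance functions it holds for every $R$, under mild regularity. Otherwise the dependence can be strong. Suppose that one variance function consists of disjoint monotone analytic arcs and each of the others is a single such arc. If the error of the exceptional coordinate belongs to a connected group of $r$ correlated errors, the model is complete whenever no variance level is attained more than $2^r$ times. The number $2^r$ cannot be increased. Each correlated coordinate thus doubles the threshold, however small the correlation. For multiplicative errors with stratum specific coefficients of variation, we obtain a necessary and sufficient condition for almost all values of the coefficients, with no coordinate required to be monotone.

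**Some Key Words**: Bounded completeness, Conditional heteroscedasticity, Identifiability, Measurement errors, Mellin transform, Multivariate density deconvolution, Normal mixtures.

**Short Title**: Completeness with Correlated Errors

## 1 Introduction

The density $f_X$ of a vector that is measured with error can be estimated only if the data determine it. For normal errors of known and constant covariance, this follows by dividing characteristic functions. When the size of the errors depends on $X$, there is no convolution to invert, and the issue arises even if the error law is fully known.

This article studies the issue in the model of Sarkar, et al. (2018), in which each coordinate has its own variance function and the scaled errors are correlated. They obtain identifiability from three replicates through the theorem of Hu and Schennach (2008), assuming that $f_{X|W}$ is boundedly complete. They estimate the variance functions from univariate submodels, in which the correlations play no part. We ask whether correlation among the errors can create or destroy completeness. To our knowledge this has not been asked before.

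The univariate theory is now well developed. Teicher (1960, 1963) showed that location-scale mixtures of normals are not identifiable in general, although finite mixtures are. Bruni and Koch (1985) asserted identifiability for mixtures along smooth compact curves, with multivariate extensions. Nguyen and Nguyen (2026), whose work is the closest to ours, showed that the assertion is false. Using heat potentials and Brownian exit laws, they proved that monotone and quasiconvex variance functions give identifiable mixtures, and they constructed a smooth three-branch counterexample.

Much less is known in several dimensions. The heat equation method treats the variance as time, whereas the covariance matrices $S(x)RS(x)$ form a $p$-parameter family that is not ordered. Le, et al. (2026) derive non-identifiability from differential equations in the parameters, but need parameter sets with interior. Here the pairs of means and covariances lie on a thin surface. D'Haultfoeuille (2011) and Hu and Shiu (2018) give sufficient conditions for completeness under other structural assumptions, and Hu (2025) studies identification from several measurements without it.

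We first prove completeness for monotone variance functions and every $R$. We then count how often a variance function may return to the same level. Two visits in every coordinate are harmless, even when the scaled errors follow a finite mixture of normals. A coordinate whose normal error is linked to those of $r-1$ monotone coordinates may make $2^r$ visits, and this is sharp. In particular, the multivariate model can be complete when a univariate submodel is not. These counting results allow jumps and gaps between monotone pieces, but not turning points inside the support.

The proofs use Mellin transforms on the $2^p$ orthants. Such transforms are standard for multiplicative errors (Belomestny and Goldenshluger, 2020), and a differential system of rank $2^p$ for normal orthant probabilities appears in Koyama and Takemura (2015). We also borrow the Gaussian approximation formula of Baouendi and Treves (1981), the construction of null solutions from Gevrey functions (Tychonoff, 1935), and the Wiman–Valiron device of working where a weighted transform is largest (Hayman, 1974). The last is used as an elementary substitute for the exponential symbol calculus of Aoki (1983).

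Section 2 describes the models. Section 3 states three lemmas on orthant moments, and Section 4 the main results. Section 5 gives an example and Section 6 a discussion. The proofs are in the Supplementary Materials.

## 2 Deconvolution Models

### 2.1 Conditionally Heteroscedastic Measurement Errors

Let $X$ have a density on $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_p$, where each $\mathcal X_\ell$ is a finite union of compact intervals. The proxy is

$$W=X+S(X)\epsilon,\qquad S(x)=\operatorname{diag}\{s_1(x_1),\dots,s_p(x_p)\}. \tag{1}$$

Here $\epsilon$ is independent of $X$, and the $s_\ell$ are bounded and bounded away from zero. The density $f_\epsilon$ is always a finite mixture of nonsingular normal densities. We say that the errors are *normal* if $\epsilon\sim\mathrm{MVN}_p(0,R)$ for a correlation matrix $R$.

Write $s(x)$ for the diagonal of $S(x)$. Products, ratios, logarithms and absolute values of vectors are taken componentwise. Also, $s^\alpha=\prod_\ell s_\ell^{\alpha_\ell}$ and $u\cdot v=\sum_\ell u_\ell v_\ell$, with no complex conjugation. The density of $W$ is $Tf_X$, where

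$$Tg(w)=\int_{\mathcal X}\frac{1}{\det S(x)}\,f_\epsilon\Big(\frac{w-x}{s(x)}\Big)g(x)\,dx .$$

We call the model *complete* if $T$ is injective on $L_1(\mathcal X)$.

Since $E\{h(X)\mid W\}=T(hf_X)(W)/f_W(W)$, completeness makes $f_{X|W}$ boundedly complete for every $f_X$. Conversely, suppose that $Tg=0$ for a bounded $g\ne0$, and that $f_X$ is bounded away from zero. Then bounded completeness fails. Moreover $\int g=\int Tg=0$, so for small $\eta$ the functions $f_X+\eta g$ are distinct densities giving the same law of $W$.

For normal errors, join coordinates $\ell$ and $m$ when $R_{\ell m}\ne0$. The connected components of this graph are the *blocks* of $R$.

### 2.2 Modeling the Variance Functions

Our counting results concern the following class.

**Conditions 1.** For each $\ell$:

1. $\mathcal X_\ell$ is a finite union of nondegenerate compact intervals with disjoint interiors, called strata.
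2. Inside each stratum, $s_\ell$ agrees with a positive real analytic function whose derivative has no zero on a neighborhood of the closed stratum.
3. The graphs of these functions over the closed strata are pairwise disjoint.

The *crossing number* $N_\ell$ is the largest number of these graphs met by one horizontal line. At most $\prod_\ell N_\ell$ values of $X$ share the same error covariance matrix.

### 2.3 Multiplicative Measurement Errors

We say that the errors are *stratified multiplicative* if the strata $I_{\ell k}$ lie in $(0,\infty)$ and

$$s_\ell(x)=\gamma_{\ell k}\,x\quad\text{inside } I_{\ell k}. \tag{2}$$

This is the multiplicative model of Sarkar, et al. (2018), except that the coefficient of variation $\gamma_{\ell k}>0$ may change between strata. Conditions 1 hold when strata that touch have different coefficients.

## 3 Orthant Moments

Let $O_1,\dots,O_{2^p}$ be the open orthants of $\mathbb R^p$. For $y\in\mathbb C^p$ and $\operatorname{Re}\alpha_\ell>-1$, define

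$$G_j(\alpha,y)=\int_{O_j}|w|^\alpha f_\epsilon(w-y)\,dw .$$

By Fubini's theorem, for any $a\in\mathbb R^p$,

$$\int_{a+O_j}|w-a|^\alpha\,Tg(w)\,dw=\int s(x)^\alpha\,G_j\Big(\alpha,\frac{x-a}{s(x)}\Big)g(x)\,dx. \tag{3}$$

The factor $s(x)^\alpha$ distinguishes points with different covariance matrices. Points with the same covariance matrix must be distinguished by the $2^p$ functions $G_j$. The first lemma replaces these by functions that grow slowly in $\alpha$.

**Lemma 1.** *For normal errors there are entire functions $H_1,\dots,H_{2^p}$ on $\mathbb C^p\times\mathbb C^p$ with the following properties.*

1. *If all $\operatorname{Re}\alpha_\ell>-1$, the functions $H_i(\alpha,\cdot)$ span the same space as the functions $G_j(\alpha,\cdot)$.*
2. *$H_1(\alpha,0)=1$ and $H_i(\alpha,0)=0$ for $i>1$. For $y$ in a bounded set and all $\alpha$,*
$$|H_i(\alpha,y)-H_i(\alpha,0)|\le Cue^{Cu},\qquad u=\|y\|(1+\|\alpha\|)^{1/2}.$$
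3. *Fix $a\in\mathbb R^p$ and $g\in L_1(\mathcal X)$. Then $Tg=0$ if and only if*
$$\int s(x)^\alpha H_i\Big(\alpha,\frac{x-a}{s(x)}\Big)g(x)\,dx=0\quad\text{for all } i \text{ and all }\alpha\in\mathbb C^p. \tag{4}$$

The next lemma says that moments of high order are nearly exponential in $y$.

**Lemma 2.** *For almost every $\omega\in(0,\infty)^p$ there are vectors $z_j=z_j(\omega)\in O_j$ with the following property. Let $\lambda\to\infty$ and $\alpha/\lambda\to\omega$ along a sequence, with $\alpha\in\mathbb C^p$. On any fixed ball in $\mathbb C^p$, eventually*

$$G_j(\alpha,y)=\kappa_j\exp\{\sqrt\lambda\,\psi_j(y)\},$$

*where $\kappa_j\neq0$ is free of $y$, $\psi_j$ is holomorphic, and $\psi_j(y)\to z_j\cdot y$ uniformly. For normal errors, $z_j$ is the unique solution in $O_j$ of*

$$z_\ell(Rz)_\ell=\omega_\ell,\qquad \ell=1,\dots,p. \tag{5}$$

When $R=I$, the first coordinates of the $z_j$ take only the two values $\pm\omega_1^{1/2}$. Correlation separates them.

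**Lemma 3.** *Let the errors be normal, and let coordinate $\ell$ lie in a block of size $r$. For almost every $\omega$, the numbers $z_{j\ell}(\omega)$, $j=1,\dots,2^p$, take exactly $2^r$ distinct values.*

## 4 Model Identifiability

We begin with monotone variance functions, for which no analyticity is needed. The result covers all strictly monotone spline variance functions.

**Theorem 1.** *Let the errors be normal and each $\mathcal X_\ell$ an interval. Suppose that each $s_\ell$ is Lipschitz and monotone, with $s_\ell'\ne0$ almost everywhere. Then the model is complete for every $R$.*

Our main result allows levels to be repeated.

**Theorem 2.** *Under Conditions 1, the model is complete in each of the following cases.*

1. *$f_\epsilon$ is any finite mixture of nonsingular normal densities, and $N_\ell\le2$ for all $\ell$.*
2. *The errors are normal, $N_2=\dots=N_p=1$, and $N_1\le2^r$, where $r$ is the size of the block containing the first coordinate.*

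The next result shows that $2^r$ cannot be increased, whatever $R$ is. It also gives the general form of the threshold for multiplicative errors.

**Theorem 3.** *Let the errors be normal and stratified multiplicative.*

1. *Suppose that, for each $\ell$ in some block $B$, there are $n_\ell$ strata whose ranges $\gamma_{\ell k}I_{\ell k}$ have a common interior point, and that $\prod_{\ell\in B}n_\ell>2^{|B|}$. Then the null space of $T$ contains an infinite dimensional space of smooth, compactly supported functions.*
2. *Fix $R$ and the strata. For Lebesgue almost all $(\gamma_{\ell k})$, the model is complete if and only if*
$$\prod_{\ell\in B}N_\ell\le 2^{|B|}\quad\text{for every block } B. \tag{6}$$

The null functions in part 1 vanish outside the selected strata. They therefore persist however the variance functions are defined elsewhere. In particular, the failure occurs for quadratic spline variance functions on a hypercube.

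For continuous variance functions with turning points, Theorem 2 gives the following statement. It follows by deleting small neighborhoods of the exceptional points.

**Corollary 1.** *Let each $s_\ell^2$ be a positive spline on an interval, constant on no subinterval. Let $N_\ell$ be the largest number of solutions of an equation $s_\ell(x)=t$, and assume either case of Theorem 2. Suppose that two densities give the same law of $W$, and agree whenever some $x_\ell$ is within a fixed distance $\eta>0$ of a knot or stationary point of $s_\ell$. Then they agree almost everywhere.*

Lemma 1 in the arXiv version of Sarkar, et al. (2018) states that $f_{X|W}$ is boundedly complete if its characteristic function never vanishes. The proof applies a theorem about translates of one function to a family that need not consist of translates. The statement fails within model (1).

**Corollary 2.** *For $p=1$ and normal errors, there are a smooth variance function and a positive density on a compact interval such that $E(e^{\mathrm itX}\mid W=w)\ne0$ for all real $t$ and $w$, but $f_{X|W}$ is not boundedly complete.*

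## 5 Example

Let $p=4$. Let $X_1$ range over $[1,2^n]$, with a coefficient of variation that halves at each power of two:

$$s_1(x)=\gamma\,2^{1-k}x\quad\text{for } 2^{k-1}<x<2^k,\qquad k=1,\dots,n.$$

Every stratum covers the levels $[\gamma,2\gamma]$, so $N_1=n$. Let the other three coordinates have ordinary multiplicative errors on compact intervals, and let $\epsilon$ be normal. Part 2 of Theorem 2 and part 1 of Theorem 3 give exact answers for every $\gamma>0$.

| Nonzero correlations | Complete if and only if |
|---|---|
| None | $n\le2$ |
| $R_{12}$ only | $n\le4$ |
| $R_{12}$ and $R_{23}$ only | $n\le8$ |
| Any connected pattern | $n\le16$ |

The last row includes the latent factor, autoregressive and exponential structures simulated by Sarkar, et al. (2018). In that row, for $3\le n\le16$, the law of $W_1$ does not determine the density of $X_1$, but the law of $W$ does. No dependence among the coordinates of $X$ is needed. In the third row, $W_3$ doubles the threshold although its scaled error is independent of $\epsilon_1$.

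## 6 Discussion

Theorem 1 verifies the completeness assumption for normal errors in the common case where variability increases with the measured quantity. For analytic variance functions without stationary points, Theorem 2 extends this to mixtures of normals. When variance levels are repeated, completeness cannot be decided from the univariate submodels. The thresholds we found depend on $R$ only through its blocks.

The results concern uniqueness from one proxy. They give no rates, and since $T$ is continuous in $R$, a very small correlation reveals the previously invisible directions only weakly. A failure of completeness also does not imply that replicated data fail to identify $f_X$.

We have not removed the neighborhoods of knots and stationary points in Corollary 1, or the null set in part 2 of Theorem 3. Nor do we know whether (6) characterizes completeness for every system of variance functions satisfying Conditions 1.

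## Supplementary Materials

The Supplementary Materials, which follow the references, prove the lemmas of Section 3 and the results of Section 4.

---

# Supplementary Materials

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

## S.1 Proofs of the Results of Section 3

### S.1.1 Proof of Lemma 1

Put $Q_\ell(\xi)=\xi_\ell(R\xi)_\ell$. The normal kernel $f=f_\epsilon(w-y)$ satisfies $w_\ell f=\{y_\ell+(R\nabla_y)_\ell\}f$. Hence

$$\partial_{w_\ell}(w_\ell f)=f-\partial_{y_\ell}(w_\ell f)=-\{Q_\ell(\nabla_y)+y_\ell\partial_{y_\ell}\}f .$$

Multiply by $|w|^\alpha$ and integrate by parts over $O_j$. The boundary terms vanish because $\operatorname{Re}\alpha_\ell>-1$. So $G=G_j(\alpha,\cdot)$ satisfies $\{Q_\ell(\nabla)+y_\ell\partial_\ell\}G=\alpha_\ell G$. For every multi-index $\beta$, differentiation at zero gives

$$Q_\ell(\nabla)\partial^\beta G(0)=(\alpha_\ell-\beta_\ell)\,\partial^\beta G(0). \tag{S.1}$$

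The forms $Q_1,\dots,Q_p$ have no common complex zero other than the origin. Indeed, a common zero with support $I$ satisfies $R_{II}\xi_I=0$, and $R_{II}$ is invertible. We use the standard fact that $p$ quadratic forms in $p$ variables with this property form a regular sequence, so that $\mathbb C[\xi]/(Q_1,\dots,Q_p)$ has Hilbert series $(1+t)^p$. The quotient thus has a basis of $2^p$ monomials $\xi^{b_i}$, with $b_1=0$, and it vanishes in degrees above $p$.

Each monomial of degree $d$ can therefore be written as

$$\xi^\beta=\sum_{i:|b_i|=d}c_i\,\xi^{b_i}+\sum_\ell Q_\ell h_\ell,$$

where the $h_\ell$ are homogeneous of degree $d-2$, or zero if $d<2$. For basis monomials use the trivial representation. The sum of the moduli of the $c_i$ and of the coefficients of the $h_\ell$ can be bounded independently of $\beta$. There are finitely many monomials of degree at most $p+1$, and for higher degrees we multiply a representation of degree $p+1$ by a monomial.

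By (S.1) and induction on $d=|\beta|$, there are polynomials $P_{\beta i}$, the same for every $j$, such that

$$\partial^\beta G(0)=\sum_iP_{\beta i}(\alpha)\,\partial^{b_i}G(0),\qquad |P_{\beta i}(\alpha)|\le C^{d+1}(1+\|\alpha\|+d)^{d/2}.$$

The bound holds on all of $\mathbb C^p$. Define $H_i(\alpha,y)=\sum_\beta P_{\beta i}(\alpha)y^\beta/\beta!$. The terms of degree $d$ have total modulus at most

$$C^{d+1}\,\|y\|^d\,\{(1+\|\alpha\|)^{d/2}+d^{d/2}\}/d!.$$

So $H_i$ is entire, and summing over $d\ge1$ gives part 2.

Each $G_j(\alpha,\cdot)$ is entire, and by its Taylor series it is a combination of the $H_i(\alpha,\cdot)$. The $G_j(\alpha,\cdot)$ are linearly independent. If $\sum_jc_jG_j(\alpha,\cdot)=0$, then $\sum_jc_j1_{O_j}(w)|w|^\alpha f_\epsilon(w)$ has zero Laplace transform, so all $c_j$ vanish. Both families have $2^p$ members, and part 1 follows.

If $Tg=0$, then (3) and part 1 give (4) when $\operatorname{Re}\alpha_\ell>-1$, and analytic continuation gives it for all $\alpha$. Conversely, (4) makes the left side of (3) vanish for all imaginary $\alpha$. Uniqueness of the Mellin transform on each orthant gives $Tg=0$. ∎

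### S.1.2 Proof of Lemma 2

First let $f_\epsilon$ be centered normal with covariance $\Sigma=P^{-1}$. The function

$$\omega\cdot\log|w|-w^{\rm T}Pw/2$$

is strictly concave on $O_j$ and tends to $-\infty$ at the boundary and at infinity. Let $w_j(\omega)$ be its unique critical point, $\Phi_j(\omega)$ its maximum, and $z_j=Pw_j$. These are real analytic in $\omega$ by the implicit function theorem, and

$$z_{j\ell}\,w_{j\ell}=\omega_\ell,\qquad \partial\Phi_j/\partial\omega_\ell=\log|w_{j\ell}|. \tag{S.2}$$

In particular $z_j\in O_j$, and for $\Sigma=R$ it is the unique solution of (5) there.

Extend $w_j$ and $z_j$ holomorphically near $\omega$. Put $\tilde\omega=\alpha/\lambda$ and $D=\operatorname{diag}w_j(\tilde\omega)$. In the integral defining $G_j$, rotate each half-line through a small angle and substitute

$$w=\sqrt\lambda\,w_j(\tilde\omega)+Dt,\qquad t\in(-\sqrt\lambda,\infty)^p.$$

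The rotation is allowed because $\operatorname{Re}(w^{\rm T}Pw)\ge c\|w\|^2$ for small angles. By (S.2),

$$G_j(\alpha,y)=\kappa_j\,e^{\sqrt\lambda\,z_j(\tilde\omega)\cdot y}\int\exp\Big[\lambda\sum_\ell\tilde\omega_\ell\Big\{\log\Big(1+\frac{t_\ell}{\sqrt\lambda}\Big)-\frac{t_\ell}{\sqrt\lambda}\Big\}-\frac12(Dt-y)^{\rm T}P(Dt-y)\Big]dt,$$

where

$$|\kappa_j|=\big|\lambda^{\sum_\ell\alpha_\ell/2}\big|\exp\{\lambda\Phi_j(\omega)+o(\lambda)\}.$$

The first term in square brackets has nonpositive real part and tends to $-\sum_\ell\omega_\ell t_\ell^2/2$. By dominated convergence, the integral converges, uniformly for bounded $y$, to a Gaussian integral. The limit is the exponential of a quadratic polynomial in $y$ and has no zeros. Taking logarithms proves the lemma for one component.

For a mixture, $G_j$ is a weighted sum of such functions with covariances $\Sigma_k$, evaluated at $y+m_k$, where $m_k$ are the component means. We may assume that the pairs $(m_k,\Sigma_k)$ are distinct.

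The map $\omega\mapsto w_j$ has the smooth left inverse $w\mapsto w\,(Pw)$, so its range is open. If two covariances have the same function $\Phi_j$, then by (S.2) they have the same $w_j$ and $z_j$, and hence the same $P$. By analyticity, for almost every $\omega$, different covariances give different values $\Phi_j(\omega)$. Since $z_j$ has open range, we may also assume that components with equal covariance have different values $z_j\cdot m_k$.

Choose the component that maximizes first $\Phi_j(\omega)$ and then $z_j\cdot m_k$. The ratio of any other term to its term tends to zero uniformly for bounded complex $y$. The lemma follows with the $z_j$ of this component. ∎

### S.1.3 Proof of Lemma 3

System (5) separates over blocks, so assume that there is one block. Fix $j\ne j'$, and write $(z,w)$ and $(z',w')$ for the corresponding functions of $\omega$. Put $\theta_\ell=w'_\ell/w_\ell=z_\ell/z'_\ell$. Let $E$ be the set of $\ell$ with $\theta_\ell\equiv1$, and let $F$ be its complement. The orthants differ, so $F$ is nonempty. By analyticity it suffices to show that $E$ is empty.

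Suppose it is not. By (S.2), $\Phi_j-\Phi_{j'}$ does not depend on $\omega_E$. Differentiating in $\omega_m$, and noting that $\theta_m$ has constant sign, we see that no $\theta_m$ depends on $\omega_E$. Fix $\omega_F$ so that $\theta_m\ne1$ for all $m\in F$. Then

$$(z-z')^{\rm T}R(z-z')=(z-z')\cdot(w-w')=\sum_{m\in F}\omega_m(1-\theta_m^{-1})(1-\theta_m)$$

is constant as $\omega_E$ varies. Hence $z-z'$ and $w-w'$ are bounded. Since $\theta_m\ne1$ on $F$, so are $z_F$ and $w_F$, and therefore so is $R_{FE}z_E=w_F-R_{FF}z_F$.

Take $\omega_E=\lambda\bar\omega$ with $\bar\omega\in(0,\infty)^E$, and let $\lambda\to\infty$. Since $z^{\rm T}Rz=\sum_\ell\omega_\ell$, the vectors $z_E/\sqrt\lambda$ have a limit point $\bar z$. It satisfies

$$R_{FE}\bar z=0,\qquad \bar z_\ell(R_{EE}\bar z)_\ell=\bar\omega_\ell\quad(\ell\in E).$$

Thus a polynomial image of $\ker R_{FE}$ contains $(0,\infty)^E$. The polynomial image of a proper subspace of $\mathbb R^E$ has measure zero. So $R_{FE}=0$, which contradicts connectedness. ∎

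## S.2 Proofs of the Results of Section 4

### S.2.1 Proof of Theorem 1

Let $Tg=0$. Almost every $a\in\mathcal X$ is an interior Lebesgue point of $g$ at which all $s_\ell'(a_\ell)$ exist and are nonzero. Fix such a point, and put

$$\tau=\log s(x)-\log s(a),\qquad y=(x-a)/s(x).$$

Monotonicity, the nonzero derivatives and the Lipschitz condition give $c\|x-a\|\le\|\tau\|\le C\|x-a\|$ on $\mathcal X$. For $0<h<1$ define

$$K_h(x)=(2\pi)^{-p}\int_{\mathbb R^p}e^{-h^2\|\xi\|^2/2}\,e^{\mathrm i\xi\cdot\tau}H_1(\mathrm i\xi,y)\,d\xi .$$

By (4) and Fubini's theorem, $\int K_hg=0$. Part 2 of Lemma 1 allows us to shift the contour by $\mathrm i\tau/h^2$. With $Z$ a standard normal vector and $\phi$ its density, this gives

$$K_h(x)=h^{-p}\phi(\tau/h)\,E\,H_1(\mathrm iZ/h-\tau/h^2,\,y).$$

Write $x=a+ht\in\mathcal X$. Then $\|y\|\le Ch\|t\|$, and also $\|y\|\le C(h\|t\|)^{1/2}$ because $\mathcal X$ is bounded. The quantity $u$ of Lemma 1 satisfies

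$$u\le C\|y\|\big\{1+h^{-1/2}(\|Z\|+\|t\|)^{1/2}\big\}\le C(1+\|Z\|+\|t\|).$$

For fixed $t$ and $Z$, it tends to zero with $h$. Consequently

$$|h^pK_h(a+ht)|\le Ce^{-c\|t\|^2},\qquad h^pK_h(a+ht)\to\phi(Jt),$$

where $J=\operatorname{diag}\{s_\ell'(a_\ell)/s_\ell(a_\ell)\}$. Since $a$ is a Lebesgue point, $\int K_hg\to g(a)/|\det J|$. Hence $g(a)=0$. ∎

### S.2.2 Localization at an Extreme Level

The following construction serves for Theorems 2 and 3. Assume Conditions 1, and let $g\in L_1(\mathcal X)$ be nonzero. Let $\mu$ be the image of $g(x)dx$ under $x\mapsto(x,s(x))$. It is carried by finitely many disjoint compact products of arcs, on each of which $x$ is an analytic function of $\log s$.

The function $h(\omega)=\max\{\omega\cdot\log s:(x,s)\in\operatorname{supp}\mu\}$ is convex and Lipschitz. By Alexandrov's theorem, it has a second order Taylor expansion at almost every point (Evans and Gariepy, 1992, Section 6.4). Fix such an $\omega\in(0,\infty)^p$ at which Lemma 2 also applies, as does Lemma 3 if the errors are normal.

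The maximum defining $h(\omega)$ is attained only at $\log s=\nabla h(\omega)$. Put $\tau=\log s-\nabla h(\omega)$. For some $M>0$, all $\omega'\in\mathbb R^p$ and all points of the support,

$$\omega'\cdot\tau\le h(\omega')-\omega'\cdot\nabla h(\omega)\le M\|\omega'-\omega\|^2.$$

Therefore, for all $\lambda>0$ and $\alpha\in\mathbb C^p$,

$$|e^{\alpha\cdot\tau}|\le\exp(M\|\alpha-\lambda\omega\|^2/\lambda)\quad\text{on }\operatorname{supp}\mu. \tag{S.3}$$

The support has finitely many points with $\tau=0$, say $n\geq1$. Near the $k$th point, $x/s=y_k(\tau)$, where $y_k$ is holomorphic and bounded on a complex polydisc $\|\tau\|_\infty<5\rho$. The vectors $y_k(0)$ are distinct, and their $\ell$th coordinates take at most $N_\ell$ values.

By compactness, for small $\delta>0$ the part of $\mu$ where $\omega\cdot\tau>-\delta$ splits into $n$ pieces, one near each of these points, on which $\|\tau\|_\infty\le\rho$. Let $\mu_k$ be the image of the $k$th piece under $\tau$. This map is injective on each piece, so $0\in\operatorname{supp}\mu_k$. Set

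$$L_k(\alpha)=\int e^{\alpha\cdot\tau}\,d\mu_k(\tau).$$

**Lemma 4.** *There is a sequence $\lambda\to\infty$, with points $\alpha_\lambda=\lambda\omega+o(\lambda)$ in $\mathbb C^p$, such that $|L_1(\alpha_\lambda)|\ge e^{-o(\lambda)}$.*

*Proof.* Otherwise there is $\eta>0$ such that $|L_1(\alpha)|\le e^{-\eta\lambda}$ whenever $\lambda$ is large and $\|\alpha-\lambda\omega\|\le\eta\lambda$. Cauchy's estimates give, for each multi-index $\beta$,

$$\int\tau^\beta e^{\lambda(\omega\cdot\tau+\eta)}d\mu_1=O(1)\quad\text{as }\lambda\to+\infty.$$

The left side is an entire function of $\lambda$ of exponential type, bounded also on the imaginary axis. By the Phragmén–Lindelöf theorem, applied in two quadrants, it is bounded in the right half-plane. The Paley–Wiener theorem then shows that the image of $\tau^\beta\mu_1$ under $\tau\mapsto\omega\cdot\tau$ vanishes on $(-\eta,\infty)$. So the restriction of $\mu_1$ to $\{\omega\cdot\tau>-\eta\}$ has all moments zero, and it vanishes. This contradicts $0\in\operatorname{supp}\mu_1$. ∎

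### S.2.3 Proof of Theorem 2

Suppose that $Tg=0$ with $g\ne0$, and use the notation of Section S.2.2. By (3) with $a=0$,

$$\sum_{k=1}^n\int e^{\alpha\cdot\tau}G_j\{\alpha,y_k(\tau)\}\,d\mu_k=-\int_{\omega\cdot\tau\le-\delta}e^{\alpha\cdot\tau}G_j(\alpha,x/s)\,d\mu . \tag{S.4}$$

We shall choose $j$ and $\alpha$ so that one term on the left dominates everything else.

*Step 1: an orthant for each piece.* There are indices $j(k)$ and real numbers $q_k$ such that

$$z_{j(k)}\cdot y_{k'}(0)-q_{k'}<z_{j(k)}\cdot y_k(0)-q_k\quad\text{whenever } k'\ne k. \tag{S.5}$$

In case 1, take $q_k=0$. Let the $\ell$th sign of $O_{j(k)}$ be positive if $y_{k\ell}(0)=\max_{k'}y_{k'\ell}(0)$, and negative otherwise. Each coordinate takes at most two values and $z_j\in O_j$, so (S.5) holds.

In case 2, the $y_k(0)$ differ only in their first coordinates, which we order as $a_1<\dots<a_n$. Since $n\le2^r$, Lemma 3 provides indices $j(k)$ for which the numbers $\zeta_k=z_{j(k),1}$ strictly increase. Take $q_1=0$ and

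$$q_{k+1}-q_k=(\zeta_k+\zeta_{k+1})(a_{k+1}-a_k)/2.$$

Then $k'\mapsto\zeta_ka_{k'}-q_{k'}$ strictly increases up to $k'=k$ and strictly decreases afterwards. This is (S.5).

*Step 2: the choice of frequency.* Let $\lambda$ run through the sequence of Lemma 4. Choose $(k_*,\alpha_*)$ to maximize

$$e^{q_k\sqrt\lambda}\,|L_k(\alpha)|\exp(-2M\|\alpha-\lambda\omega\|^2/\lambda)$$

over $k$ and $\alpha\in\mathbb C^p$. By (S.3), this expression is at most $C\exp(C\sqrt\lambda-M\|\alpha-\lambda\omega\|^2/\lambda)$, so the maximum exists. By Lemma 4, the maximum is at least $e^{-o(\lambda)}$. It follows that

$$\alpha_*=\lambda\omega+o(\lambda),\qquad m:=e^{q_{k_*}\sqrt\lambda}|L_{k_*}(\alpha_*)|\ge e^{-o(\lambda)}.$$

Pass to a subsequence on which $k_*$ is constant. Put $\tau_*=4M\overline{(\alpha_*-\lambda\omega)}/\lambda$, which tends to zero. Define complex measures $\nu_k$ on $\mathbb C^p$ by

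$$\nu_k(\varphi)=m^{-1}e^{q_k\sqrt\lambda}\int\varphi\{\sqrt\lambda(\tau-\tau_*)\}\,e^{\alpha_*\cdot\tau}\,d\mu_k(\tau).$$

We write $t$ for the argument of $\varphi$. For large $\lambda$, $\nu_k$ is carried by $\|t\|_\infty\le2\rho\sqrt\lambda$. Its total variation is at most $e^{o(\lambda)}$ by (S.3), and $|\nu_{k_*}(1)|=1$. Comparing the maximum with the value at $(k,\alpha_*+\sqrt\lambda\,\zeta)$ gives

$$|\nu_k(e^{\zeta\cdot t})|\le e^{2M\|\zeta\|^2}\quad\text{for all }\zeta\in\mathbb C^p.$$

For $d=|\beta|\ge1$, Cauchy's estimates on the polydisc of radius $\sqrt d$ now give

$$|\nu_k(t^\beta)|\le(C_1\sqrt d)^d,\qquad C_1=e^{2Mp}. \tag{S.6}$$

*Step 3: analytic test functions.* Let $\varphi=\sum_\beta\varphi_\beta t^\beta$, which may depend on $\lambda$, be holomorphic near $\|t\|_\infty\le4\rho\sqrt\lambda$. Suppose that $|\varphi(t)|\le e^{C_2\|t\|_\infty}$ there, with $C_2$ fixed. Then

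$$|\varphi_\beta|\le e^{C_2b}\,b^{-d}\quad\text{for }0<b\le4\rho\sqrt\lambda.$$

If $1\le d\le(2\rho/C_1)^2\lambda$, take $b=2C_1\sqrt d$. By (S.6),

$$|\varphi_\beta\,\nu_k(t^\beta)|\le e^{2C_1C_2\sqrt d}\,2^{-d},$$

which is summable over $\beta$ and free of $\lambda$. For larger $d$, take $b=4\rho\sqrt\lambda$ and use the total variation bound. This gives $|\varphi_\beta\,\nu_k(t^\beta)|\le e^{o(\lambda)}2^{-d}$, and these terms sum to $o(1)$.

Hence $\nu_k(\varphi)=O(1)$. If also $\varphi\to1$ locally uniformly, dominated convergence gives $\nu_k(\varphi)-\nu_k(1)\to0$.

*Step 4: the dominant term.* In (S.4), take $j=j(k_*)$ and $\alpha=\alpha_*-\sqrt\lambda\,u$, where $u$ is the gradient of $z_j\cdot y_{k_*}(\tau)$ at $\tau=0$. Since $\alpha/\lambda\to\omega$, Lemma 2 applies. Put

$$\chi_k(\tau)=\psi_j\{y_k(\tau)\}-u\cdot\tau,\qquad \varphi_k(t)=\exp\big[\sqrt\lambda\{\chi_k(\tau_*+t/\sqrt\lambda)-\chi_k(\tau_*)\}\big].$$

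The functions $\chi_k$ converge uniformly to $z_j\cdot y_k(\tau)-u\cdot\tau$ on $\|\tau\|_\infty<5\rho$, so their gradients converge uniformly on smaller polydiscs. Each $\varphi_k$ therefore satisfies the bound of Step 3. By the choice of $u$, $\varphi_{k_*}\to1$ locally uniformly. Thus $\nu_k(\varphi_k)=O(1)$ for all $k$, and $|\nu_{k_*}(\varphi_{k_*})|\to1$.

On the right of (S.4), $|e^{\alpha\cdot\tau}|\le e^{-\delta\lambda+o(\lambda)}$ and $|G_j/\kappa_j|\le e^{C\sqrt\lambda}$. Dividing (S.4) by $m\kappa_j$ gives

$$\sum_k\exp\big[\sqrt\lambda\{\chi_k(\tau_*)-q_k\}\big]\,\nu_k(\varphi_k)=O(e^{-\delta\lambda/2}).$$

Now $\chi_k(\tau_*)\to z_j\cdot y_k(0)$. By (S.5), every term with $k\ne k_*$ is negligible relative to the term $k_*$. That term has modulus at least $e^{-C\sqrt\lambda}$, a contradiction. ∎

### S.2.4 Proof of Theorem 3

*Reduction to one block.* The kernel of $T$ factors over blocks. Suppose that $T=T'\otimes T''$ with both factors injective, and that $Tg=0$. For each $w''$, the integrable function $x'\mapsto T''\{g(x',\cdot)\}(w'')$ is annihilated by $T'$, so it vanishes almost everywhere. Using rational $w''$ and continuity, we get $T''g(x',\cdot)=0$ for almost every $x'$. Hence $g=0$.

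Conversely, a null function of one factor, multiplied by a smooth bump in the other variables, is a null function of $T$. We may therefore assume that $R$ has one block.

*Part 1.* Choose a nondegenerate compact box $J$ of values of $\log s$ that lies strictly inside the ranges of all the selected strata. There are $n=\prod_\ell n_\ell>2^p$ disjoint boxes in $\mathcal X$ that $\log s$ maps bijectively onto $J$. By (2), $x/s(x)$ is a constant vector $y_k$ on the $k$th box.

The matrix $\{H_i(\alpha,y_k)\}$ has $2^p$ rows and more than $2^p$ columns. Take a minor of largest size that is not identically zero, and adjoin one further column. Cofactor expansion gives entire functions $M_k$, not all identically zero, with

$$\sum_kH_i(\alpha,y_k)M_k(\alpha)=0\quad\text{for all } i \text{ and }\alpha. \tag{S.7}$$

Each $M_k$ is zero or a signed minor, so $|M_k(\alpha)|\le C\exp(C\|\alpha\|^{1/2})$ by Lemma 1.

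Let $U_1,U_2,\dots$ be independent and uniform on $[-1,1]^p$, and let $\sigma_1$ be the center of $J$. For small $\eta>0$, the vector $V=\sigma_1+\eta\sum_mm^{-4/3}U_m$ lies in $J$. The inequality $|\sinh\zeta/\zeta|\le e^{|\operatorname{Re}\zeta|}\min(1,|\zeta|^{-1})$ gives

$$|E\,e^{\alpha\cdot V}|\le C\exp\Big(\max_{\sigma\in J}\operatorname{Re}\alpha\cdot\sigma-c\|\alpha\|^{3/4}\Big).$$

The products $M_k(\alpha)E\,e^{\alpha\cdot V}$ obey a bound of the same form. By the Paley–Wiener theorem (Hörmander, 1990, Theorem 7.3.1), an entire function with such a bound is the Laplace transform of a smooth function supported in $J$. Call these functions $\theta_k$.

Define $g(x)=\theta_k\{\log s(x)\}/\prod_\ell x_\ell$ on the $k$th box, and $g=0$ elsewhere. With $a=0$, the left side of (4) equals the left side of (S.7) multiplied by $E\,e^{\alpha\cdot V}$. Hence $Tg=0$, and the real or imaginary part of $g$ is nonzero. Disjoint choices of $J$ give infinitely many linearly independent null functions.

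*Part 2.* For almost all coefficients, Conditions 1 hold and, for each $\ell$, no two of the intervals $\gamma_{\ell k}I_{\ell k}$ share an endpoint. Then $N_\ell$ of these intervals have a common interior point. Part 1 shows that (6) is necessary.

For sufficiency, choose $n_\ell$ strata in each coordinate, with $n=\prod_\ell n_\ell\le2^p$. Let $y_{\mathbf k}=(1/\gamma_{1k_1},\dots,1/\gamma_{pk_p})$ be the resulting grid of $n$ points. We claim that, for almost all coefficients, the matrix $\{H_i(\alpha,y_{\mathbf k})\}$ has rank $n$ for some $\alpha$. Its minors are analytic in the grid coordinates, so one example suffices.

Take $y_{\mathbf k}=(\eta k_1,\eta^2k_2,\dots,\eta^pk_p)$ with $1\le k_\ell\le n_\ell$. Fix any $n$ orthants, and an $\omega$ at which Lemmas 2 and 3 apply for every $\ell$. Among bijections $\pi$ from these orthants to the grid indices, maximize

$$\sum_jz_j\cdot y_{\pi(j)}=\sum_\ell\eta^\ell\sum_jz_{j\ell}\,\pi_\ell(j).$$

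For small $\eta$ this is a lexicographic maximization. The $z_{j1}$ are distinct, so sorting them into $n_1$ equal groups determines $\pi_1$ uniquely. Sorting the $z_{j2}$ within each group then determines $\pi_2$, and so on. The maximizer is thus unique. By Lemma 2, its term dominates the expansion of $\det\{G_j(\lambda\omega,y_{\mathbf k})\}$, which is therefore nonzero for large $\lambda$. Part 1 of Lemma 1 proves the claim.

There are finitely many choices of strata, so for almost all coefficients the claim holds for every choice. Fix such coefficients, assume (6), and suppose that $Tg=0$ with $g\ne0$. In Section S.2.2 the $y_k$ are now constant, and they form a subset of one of these grids. Hence $\{H_i(\alpha,y_k)\}$ has a minor $\Delta\not\equiv0$ that uses all its columns.

By (4) and part 2 of Lemma 1, there is $\eta>0$ such that

$$\sum_kH_i(\alpha,y_k)L_k(\alpha)=O(e^{-\delta\lambda/2})\quad\text{for all } i,\text{ uniformly on }\|\alpha-\lambda\omega\|\le2\eta\lambda .$$

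Cramer's rule gives $|\Delta L_1|\le e^{-\delta\lambda/3}$ on this ball for large $\lambda$.

Fix $\alpha_0$ with $\Delta(\alpha_0)\ne0$. The ball above lies in a ball about $\alpha_0$ of radius $O(\lambda)$. On the larger ball, $C\sqrt\lambda-\log|\Delta|$ is nonnegative and superharmonic, so its average is $O(\sqrt\lambda)$. Consequently, the average of $\log|\Delta|$ over any sub-ball of radius $\eta\lambda$ is at least $-C\sqrt\lambda$. The submean inequality for $\log|L_1|$ now gives

$$\log|L_1(\alpha)|\le-\delta\lambda/3+C\sqrt\lambda\quad\text{for }\|\alpha-\lambda\omega\|\le\eta\lambda .$$

This contradicts Lemma 4. ∎

### S.2.5 Proof of Corollary 2

Let $v=s^2$ be smooth and positive on $[1,5]$, equal to $x^2/k^2$ on $[k,1.1k]$ for $k=1,2,3$. Let it attain its maximum only at $5$, with $v'(5)>0$. Take $f_X(x)\propto e^{\Lambda x}$. By part 1 of Theorem 3, $f_{X|W}$ is not boundedly complete, for any $\Lambda$.

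Choose $\delta>0$ so that $v'>0$ on $[5-2\delta,5]$ and $v(5-\delta)>\max_{[1,5-2\delta]}v$. The density $\pi$ of $X$ given $W=w$ satisfies

$$(\log\pi)'(x)=\Lambda-\frac{v'}{2v}+\frac{w-x}{v}+\frac{(w-x)^2v'}{2v^2}.$$

For large $\Lambda$, this is at least $c(\Lambda+w^2)$ on $[5-2\delta,5]$, and at most $C(\Lambda+w^2)$ in modulus everywhere. The strict inequality between the variances also gives

$$\pi(5-\delta)\ge ce^{\Lambda\delta}\max_{[1,5-2\delta]}\pi.$$

The constants are free of $w$ and $\Lambda$.

For $t\ne0$, put $k_t(x)=1-\cos\{t(5-x)\}$. Then $0\le k_t\le C\min(t^2,1)$ and $\int_{5-\delta}^5k_t\ge c\min(t^2,1)$. Integration by parts gives

$$t\int_1^5\sin\{t(5-x)\}\,\pi(x)\,dx=k_t(1)\pi(1)+\int_1^5k_t\,\pi'\ \ge\ \min(t^2,1)(\Lambda+w^2)\,\pi(5-\delta)\,(c-Ce^{-\Lambda\delta}).$$

For large $\Lambda$, the right side is positive for all $w$ and all $t\ne0$. So $E\{e^{\mathrm it(5-X)}\mid W=w\}$ has nonzero imaginary part for $t\neq0$, and the conditional characteristic function never vanishes. ∎
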